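\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pair}[1]{\langle #1,\psi\rangle_\eps}
\newcommand{\alg}{\textsc{Replay}}
\title{\bf Euler Equations and Hyperbolic Conservation Laws from\\ Deterministic Cellular Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study deterministic cellular automata on $\Z^d$ with finitely many states and locally conserved quantities. They have served as fluid models since the 1970s, but rigorous derivations of fluid equations from them have needed added randomness in the dynamics.
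We (i) give a finite-state scheme, \alg, that becomes more accurate as it runs and is exactly conservative at every step. Its difference updates resemble those of \textsc{Choco-Gossip}.
We (ii) show that an autonomous automaton can execute this scheme from a product initial state.
We (iii) conclude that every symmetrizable system of conservation laws with computable flux is, for smooth solutions, the exact hydrodynamic limit of a deterministic conservative automaton. This includes the compressible Euler equations in every dimension. For scalar laws the limit also holds after shocks form.
\end{abstract}

\section{Introduction}

\emph{Lattice gas automata} \cite{hpp,fhp} replace a fluid by a few bits per site and a deterministic local rule. Their macroscopic equations are derived by assuming molecular chaos or local equilibrium, and these assumptions remain unproved. The ninth of Wolfram's twenty problems \cite{wolfram} asks, more generally, how cellular automata correspond to continuous systems.

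We treat the following precise form of the question. Which systems
\begin{align}
\partial_t u+\sum_{\alpha=1}^d\partial_\alpha F_\alpha(u)=0\,,\qquad u(0,\cdot)=\varphi\colon\R^d\to\R^m\,,\label{eq:pde}
\end{align}
are hydrodynamic limits of deterministic automata? In particular, are the Euler equations of an ideal gas?

\paragraph{Conservative Automata.}
A cellular automaton is a translation-invariant rule of finite range on $\Sigma^{\Z^d}$, where $\Sigma$ is finite. It is \emph{conservative} with density $p\colon\Sigma\to\Z^m$ if there are local integer currents $J_\alpha$ such that, for every configuration,
\begin{align}
p^{t+1}=p^t-\dv J^t\,,\qquad \dv J(x):=\sum_\alpha\bigl(J_\alpha(x)-J_\alpha(x-e_\alpha)\bigr)\,.\label{eq:cons}
\end{align}

\paragraph{Hydrodynamic Limits.}
Fix an integer $L\ge2$ and let $\eps>0$ be the lattice spacing. Site $x$ draws $\xi(x)\in\{-L,\dots,L\}^m$ from any law with mean $\varphi(\eps x)$, and a fair bit $b(x)$. All draws are independent. The initial symbol at $x$ is a fixed function of $(\xi(x),b(x))$ with density $\xi(x)$. Nothing is random after time $0$. Write $\pair{g}:=\eps^d\sum_x\psi(\eps x)g(x)$. The automaton has \emph{hydrodynamic limit} $u$ at time $T$ if
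\begin{align}
\lim_{\eps\to0}\E\Bigl|\pair{p^{\lfloor T/\eps\rfloor}}-\int\psi\,u(T,\cdot)\Bigr|=0\,,\qquad\forall\psi\in C_c^1(\R^d)\,.\label{eq:limit}
\end{align}
The alphabet and the rule may not depend on $\eps$, $T$ or $\varphi$.

\paragraph{State Compression.}
A convergent numerical method increases its precision as $\eps\to0$. An automaton has a fixed word length and does not know $\eps$. It can improve its precision over time by pooling sites, but each improvement must respect \eqref{eq:cons}.

Koloskova, Stich and Jaggi \cite{choco} resolve a similar conflict for averaging with compressed messages. Their algorithm \textsc{Choco-Gossip} keeps an approximate copy of the state that other nodes reproduce exactly. The copy is corrected by differences that tend to zero, and the total is preserved however inaccurate the copy is. Our scheme does something similar with whole trajectories. Our automaton reproduces its current approximation bit for bit and adds to the conserved field only the difference between a finer approximation and this reproduction.

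\paragraph{Contributions.}
\begin{itemize}
\item We propose \alg, a conservative scheme with a bounded alphabet that converges whenever the Lax--Friedrichs scheme does (Theorem~\ref{th:replay}).
\item We implement it as an autonomous deterministic automaton (Theorem~\ref{th:main}). No chaos or ergodicity hypothesis is used.
\item We obtain \eqref{eq:limit} for smooth solutions of all symmetrizable systems with computable flux, and for entropy solutions of scalar laws (Corollary~\ref{cor:euler}). To our knowledge, no deterministic automaton was previously proved to yield the Euler equations, or even Maxwell's equations in three dimensions.
\end{itemize}

\section{Related Work}

\paragraph{Stochastic Dynamics.}
The closest result is by De Masi, Esposito, Lebowitz and Presutti \cite{delp}, who derive the conjectured equations of the automaton in \cite{hpp} after adding random exchanges. Those equations retain features of the lattice and are not the Euler equations. Noise is also used in the derivations of Euler equations in \cite{ovy}, of incompressible Navier--Stokes equations in \cite{qy}, and of scalar entropy solutions in \cite{rez}.

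\paragraph{Deterministic Dynamics.}
Hydrodynamic limits are known for special one-dimensional models such as rule 184 \cite{bf} and the box-ball system \cite{cs}. Rotor-routers follow linear diffusion \cite{cooper}. Deng, Hani and Ma \cite{dhm} derive fluid equations from dilute hard spheres, whose states are continuous. Quantum cellular automata give Dirac and Maxwell dynamics using complex amplitudes \cite{bisio}. Fritz \cite{fritz} shows that the velocity set of a particle on a periodic graph is never isotropic. Our result shows that this obstruction does not extend to conserved densities.

\paragraph{Techniques.}
We use several known devices. Alternating flights and collisions is the transport-collapse method \cite{brenier}. Our random cells follow \cite{ckr}. Preparing a replacement in the background is global rebuilding \cite{overmars}, and erasing data against an identical copy appears in \cite{bennett}. Hellouin de Menibus and Sablik \cite{hs} run Turing machines on random segments to realize prescribed limit measures. The synchronizer is Nakamura's \cite{nakamura}.

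\section{Conservation Laws with State Compression}

In this section all sites follow a common schedule, which Section~\ref{sec:auto} removes. We write $|\cdot|$ for the maximum norm. The flux $F$ is Lipschitz on $\R^m$ and \emph{computable}: an algorithm approximates it at rational points to any requested accuracy. Constants $C$ may depend on $F,L,\varphi,\psi$ and the parameter $c$ below.

\subsection{Scheme with Exact Arithmetic}

Fix a power of two $c\ge1$ and let $v_1,\dots,v_{2d}$ be the vectors $\pm e_\alpha$. For $v_i=\pm e_\alpha$ put $M_i(w):=\frac{w}{2d}\pm\frac{F_\alpha(w)}{2c}$, so that $\sum_iM_i(w)=w$. The Lax--Friedrichs scheme with time step $h$ is
\begin{align}
U_h^0:=\varphi\,,\qquad U_h^{k+1}(X):=\sum_iM_i\bigl(U_h^k(X-chv_i)\bigr)\,,\qquad X\in\R^d\,.\tag{LF}\label{eq:lf}
\end{align}

\begin{assumption}[Convergent scheme]\label{as:lf}
The profile $\varphi$ is Lipschitz, and $|U_h^k|\le L-1$ for $kh\le T_*$ and all small $h$. There is a continuous $u\colon[0,T_*]\to L^1_{\rm loc}$ such that $\max_{kh\le T_*}\|U_h^k-u(kh)\|_{L^1(B)}\to0$ as $h\to0$, for every ball $B$.
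\end{assumption}

\begin{lemma}\label{lem:lf}
Assumption~\ref{as:lf} holds in the following cases.
\begin{itemize}
\item[(a)] $K\subset(1-L,L-1)^m$ is compact. Near $K$, the flux is smooth and has a smooth symmetric positive definite $S(w)$ for which every $SF_\alpha'$ is symmetric. The eigenvalues of each $F_\alpha'$ on $K$ have modulus at most $c/d$. The function $u$ is a smooth, spatially periodic solution of \eqref{eq:pde} on $[0,T_*]$ with values in $K$.
\item[(b)] $m=1$, $F\in C^1$ and $|F_\alpha'|\le c/d$. The profile is Lipschitz with compact support and $|\varphi|\le L-1$. The function $u$ is the entropy solution, and $T_*$ is arbitrary.
\end{itemize}
\end{lemma}
Both cases are classical \cite{strang,cm}. Appendix~\ref{app:lf} gives the details.

\subsection{Scheme with Quantized States}

We now store integer \emph{populations} $f_i(x)\in\{-\Lambda,\dots,\Lambda\}^m$, with density $\rho(f):=\sum_if_i$. Here $\Lambda$ is a fixed integer with $\Lambda\ge L+2d+\max_{i,|w|\le L}|M_i(w)|$. The initial state $f^0$ has $f_1=\xi$ and all other populations zero.

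The scheme has a \emph{precision} $N\in\{2,4,8,\dots\}$ and a \emph{flight length} $H$. Put $R:=N^N$. Step $k=0,\dots,2N-1$ uses the radius $r=R^{2k+3}$ and maps $f^k$ to $f^{k+1}$ as follows.
\begin{itemize}
\item \emph{Cells.} The label of $x$ is the binary word $\bigl(b(x+n(2r+2)e_1)\bigr)_{n=1}^r$. The leader of $x$ is the site with the largest label in $x+[-r,r]^d$, with ties broken by the lexicographic order of sites. Sites with the same leader form a cell.
\item \emph{Collision.} Let $w$ be the mean of $\rho(f)$ over a cell $\Gamma$. If $|w|>L$, the cell is unchanged. Otherwise compute $F(w)$ to accuracy $1/R$ and let $\tilde M_i(w)$ be the resulting rational values of $M_i(w)$. They still sum to $w$. For $i<2d$, population $i$ receives the total $\lfloor|\Gamma|\tilde M_i(w)\rfloor$. Population $2d$ receives the rest of $|\Gamma|w$. Each total is spread over $\Gamma$ as evenly as possible, componentwise and in lexicographic order.
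\item \emph{Flight.} Population $i$ is translated by $Hv_i$.
\end{itemize}
Each total is within $2d-1$ of $|\Gamma|\tilde M_i(w)$, so populations stay in range. The alphabet does not depend on $N$ or $H$.

\begin{lemma}\label{lem:quant}
Under Assumption~\ref{as:lf}, let $h=\eps H/c$ be small, $k\le2N$ and $kh\le T_*$. Then
\[
\E\Bigl|\pair{\rho(f^k)}-\int\psi\,U_h^k\Bigr|\le C^N\bigl(R^{-1}+\eps R^{4N+2}\bigr)\,.
\]
\end{lemma}
The proof is in Appendix~\ref{app:quant}. For the bound to vanish, $N$ must grow with time, and the two obvious ways to arrange this do not suffice. Raising $N$ within one run keeps the early errors, which our estimate amplifies at every step. Overwriting the current run by a fresh, finer one removes these errors, but in general violates \eqref{eq:cons}.

\subsection{Proposed Method for Increasing Precision}

Let $(N_j)_{j\ge j_0}$ be precisions with
\begin{align}
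N_{j+1}\in\{N_j,2N_j\}\,,\qquad N_j\to\infty\,,\qquad N_j^{N_j(4N_j+2)}\le j\,.\label{eq:slow}
\end{align}
\emph{Level $j$} is the quantized scheme with precision $N_j$ and flight length $c\Delta_j$, where $\Delta_j:=2^j/N_j$. We say that it has reached \emph{time} $k\Delta_j$ after $k$ steps.

\alg{} (Algorithm~\ref{alg:replay}) keeps three sets of populations: the current copy $\hat f$, a finer run $g$, and a reproduction $\hat g$ of the current copy. Its conserved density is
\begin{align}
y:=\rho(\hat f)+q\,,\qquad q:=\rho(g)-\rho(\hat g)\,.\label{eq:y}
\end{align}

\begin{algorithm}[ht]
\caption{\alg}\label{alg:replay}
\begin{algorithmic}[1]
\STATE Set $\hat f,g,\hat g:=f^0$ and advance $\hat f$ by $N_{j_0}$ steps of level $j_0$
\FOR{epochs $j=j_0,j_0+1,\dots$}
\FOR{slots $s=1,\dots,N_j$}
\STATE Advance $\hat f$ by one step of level $j$ \hfill$\triangleright$ to time $2^j+s\Delta_j$
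\STATE Advance $\hat g$ by two steps of level $j$ \hfill$\triangleright$ to time $2s\Delta_j$
\STATE Advance $g$ by $N_{j+1}/N_j$ steps of level $j+1$ \hfill$\triangleright$ to time $2s\Delta_j$
\ENDFOR
\STATE Set $\hat f:=g$, then $g,\hat g:=f^0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

At the end of epoch $j$, both $\hat f$ and $\hat g$ have made $2N_j$ steps of level $j$ from the same $(\xi,b)$. They therefore agree at every site. So line 8 performs the update $\rho(\hat f):=\rho(\hat f)+q$, $q:=0$, which leaves $y$ unchanged at every site. In particular the accumulated differences never need a larger alphabet.

\subsection{Convergence Analysis for \alg}

\begin{theorem}\label{th:replay}
Under Assumption~\ref{as:lf}, let $0<T<T_*$. For each $\eps$, stop \alg{} at the end of a slot in which $\hat f$ reaches time $\tau$, where $\eps\tau\to T$. Then $\E|\pair{y}-\int\psi\,u(T)|\to0$.
\end{theorem}
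\begin{proof}
The epoch satisfies $2^j\le\tau\le2^{j+1}$, so $j\to\infty$ and $j=\cO(\log(1/\eps))$. The time steps $\eps\Delta_j$ and $\eps\Delta_{j+1}$ are $\cO(1/N_j)$ and tend to zero. For both levels, $C^N/R\to0$, and $R^{4N+2}\le j+1$ by \eqref{eq:slow}. Hence the bound of Lemma~\ref{lem:quant} tends to zero. The runs $g$ and $\hat g$ have reached the same time $\tau'\le\tau$. By Assumption~\ref{as:lf},
\[
\pair{y}=\int\psi\,\bigl(u(\eps\tau)+u(\eps\tau')-u(\eps\tau')\bigr)+o(1)
\]
in mean. Continuity of $u$ in time gives the claim.
\end{proof}

\section{Autonomous Cellular Automata}\label{sec:auto}

An automaton has no global clock, so it must generate the schedule of \alg{} itself.

\subsection{Proposed Automaton}

\begin{definition}[Program]
Let $D$ be a finite data alphabet with a density $y\colon D\to\Z^m$. An \emph{instruction} is a nearest-neighbor rule on $D^{\Z^d}$ that conserves $y$, with the current across each edge determined by the data at its endpoints. A \emph{program} is a sequence of instructions from a finite list, emitted one per step by a Turing machine. The machine has a single one-sided tape, initially blank, and visits $\cO(1+\log k)$ squares in its first $k$ steps.
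\end{definition}

\begin{lemma}\label{lem:program}
For some sequence satisfying \eqref{eq:slow}, a program executes \alg. It finishes the slot that brings $\hat f$ to time $\tau$ after $20c\tau+\cO((\log\tau)^C)$ instructions, and its density is then \eqref{eq:y}.
\end{lemma}

The automaton runs a copy of the Turing machine on every maximal block $01\cdots1$ of the bits $b$ in direction $e_1$. A copy dies when it runs out of room. All surviving copies emit the same instructions, which spread from site to site. A site that has not yet received an instruction waits for it. Thus a site may be late, but it never executes a wrong instruction.

\begin{lemma}\label{lem:clock}
Consider a program whose initial data at $x$ are a fixed function of $(\xi(x),b(x))$, and let $y^k$ be its density after $k$ instructions. There is a conservative automaton with $p^0=y^0$ and
\[
p^{3k}=y^k+\dv W^k\,,\qquad\sup_x\E|W^k(x)|=\cO\bigl(\sqrt k\log(k+1)\bigr)\,.
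\]
\end{lemma}
These lemmas are proved in Appendices~\ref{app:program} and~\ref{app:clock}.

\subsection{Convergence Analysis for the Automaton}

\begin{theorem}\label{th:main}
For every computable Lipschitz flux $F$ and all $L,c$ as above, there is a deterministic conservative cellular automaton that satisfies \eqref{eq:limit} whenever Assumption~\ref{as:lf} holds and $0<T<T_*$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:clock} to the program of Lemma~\ref{lem:program}, and take the $60c$-th iterate of the resulting rule. This is again a conservative automaton. After $\lfloor T/\eps\rfloor$ steps its density is $y^k+\dv W^k$, where $k=20c\lfloor T/\eps\rfloor$. Summation by parts gives
\begin{align}
\E|\pair{\dv W}|\le C\eps\sup_x\E|W(x)|\,,\label{eq:parts}
\end{align}
so $W^k$ contributes $\cO(\sqrt\eps\log(1/\eps))$.

Let $\tau$ be the time of $\hat f$ after the last slot finished within $k$ instructions. The next slot advances $\hat f$ by $\Delta_j\le\tau/N_j=o(\tau)$. By Lemma~\ref{lem:program}, $\eps\tau\to T$, and only $o(1/\eps)$ instructions follow the last finished slot. Their currents are bounded, so by \eqref{eq:parts} they contribute $o(1)$. Theorem~\ref{th:replay} completes the proof.
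\end{proof}

\begin{corollary}\label{cor:euler}
Let $d\ge1$ and let $\gamma>1$ be rational. Let $K$ be a compact set of states $(\varrho,\varrho v,E)$ with positive density $\varrho$ and positive pressure $(\gamma-1)(E-\frac12\varrho\|v\|_2^2)$. There is a deterministic automaton, conserving mass, momentum and energy, that satisfies \eqref{eq:limit} for every smooth periodic solution of the compressible Euler equations on $[0,T_*]$ with values in $K$, and every $0<T<T_*$. The same conclusion holds for every computable flux in cases (a) and (b) of Lemma~\ref{lem:lf}.
\end{corollary}
\begin{proof}
The last claim combines Lemma~\ref{lem:lf} and Theorem~\ref{th:main}. The physical states of the gas form an open convex set. Choose a rational polytope in this set with $K$ in its interior, and compose the Euler flux with the Euclidean projection onto the polytope. The result is Lipschitz, computable, and unchanged near $K$. The Hessian of the strictly convex entropy is a symmetrizer. So case (a) applies for large $L$ and $c$.
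\end{proof}

Some restriction on the flux is unavoidable, since there are countably many automata and uncountably many advection speeds.

\paragraph{Conclusion.}
Finite states, determinism, locality and exact conservation are compatible with the exact Euler equations, including their rotational and Galilean symmetry. This is an existence result. Our rule is irreversible, has a large alphabet with signed densities, keeps a copy of its initial state, and converges very slowly. We prove nothing about the particular rules of \cite{hpp,fhp}, and we leave open whether a reversible automaton can have the same limit.

\appendix

\section{Proof of Lemma~\ref{lem:lf}---Convergence with Exact Arithmetic}\label{app:lf}

\paragraph{Case (a).}
We follow Strang \cite{strang}. Insert $\tilde U=u+hu_1+\dots+h^du_d$ into \eqref{eq:lf} and expand in $h$. The terms of order $1$ and $h$ cancel by $\sum_iM_i={\rm id}$ and \eqref{eq:pde}. Those of order $h^{l+1}$ cancel if
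\[
\partial_tu_l+\sum_\alpha\partial_\alpha\bigl(F_\alpha'(u)u_l\bigr)=G_l\,,\qquad u_l(0)=0\,,
\]
where $G_l$ is a smooth expression in $u,u_1,\dots,u_{l-1}$ and their derivatives. A linear symmetrizable system with smooth periodic coefficients and source has a smooth periodic solution on all of $[0,T_*]$ \cite{friedrichs}. So we may choose $\tilde U$ to satisfy \eqref{eq:lf} up to a uniform error $\cO(h^{d+2})$.

Put $P_i:=M_i'(u)$. The matrices $SP_i$ are symmetric, sum to $S$, and are positive semidefinite by the choice of $c$. For $z=\sum_iP_iz_i$, Cauchy--Schwarz applied to $z^\top Sz=\sum_iz^\top SP_iz_i$ gives
\begin{align}
z^\top Sz\le\sum_iz_i^\top SP_iz_i\,.\label{eq:jensen}
\end{align}
Fix $X_0$ and let $\Omega_k:=\{X_0+chx:x\in\Z^d,\ \|x\|_1\le T_*/h-k\}$, a set of $\cO(h^{-d})$ points. Let $z^k:=U_h^k-\tilde U(kh)$ and $a_k^2:=\sum_{\Omega_k}(z^k)^\top S(u(kh))z^k$. While $a_k\le h$, we have for $X\in\Omega_{k+1}$
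\[
z^{k+1}(X)=\sum_i\bigl(P_i(kh,X)+\cO(h)\bigr)z^k(X-chv_i)+\cO(h^{d+2})\,.
\]
Apply \eqref{eq:jensen} and sum over $X$. The coefficients change by $\cO(h)$ between adjacent points and times, so $a_{k+1}\le(1+Ch)a_k+Ch^{d/2+2}$. Since $a_0=0$, induction gives $a_k\le Ch^{d/2+1}\le h$ for small $h$. The constants do not depend on $X_0$. Hence $|U_h^k-u(kh)|\le Ch$ everywhere.

\paragraph{Case (b).}
The $M_i$ are nondecreasing and sum to the identity. So \eqref{eq:lf} is monotone, obeys the maximum principle, and does not expand $L^1$ distances. Crandall and Majda \cite{cm} prove the following for a consistent monotone scheme in conservation form, with Lipschitz numerical flux and fixed mesh ratio. Started from the grid averages of $\varphi\in L^1\cap L^\infty$, it converges to the entropy solution $u\in C([0,\infty);L^1)$ in $L^1$, uniformly on bounded time intervals. Starting from $\varphi$ itself changes each iterate by $\cO(h)$ in $L^1$. \qed

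\section{Proof of Lemma~\ref{lem:quant}---Error of the Quantized Scheme}\label{app:quant}

Let $V^k(x):=U_h^k(\eps x)$. Then $V^{k+1}(x)=\sum_iM_i(V^k(x-Hv_i))$, and $V^k$ has Lipschitz constant at most $\eps C^N$ for $k\le2N$. Let $A_s\zeta(x)$ be the mean of a field $\zeta$ over $x+\{0,\dots,s-1\}^d$. Put
\[
s_k:=R^{2k+2}\,,\qquad \delta_k:=\sup_x\E\bigl|A_{s_k}(\rho(f^k)-V^k)(x)\bigr|\,.
\]
Independence of the $\xi(x)$ gives $\delta_0\le Cs_0^{-d/2}\le C/R$. Now fix a step $k$. Write $s=s_k$, $r=Rs$ and $\zeta=\rho(f^k)-V^k$, so that $|\zeta|\le C$. Let $\Gamma(x)$ be the cell of $x$.

\paragraph{Cell boundaries.}
For neighboring sites $x,x'$, the union of their two windows has diameter at most $2r+1$. The labels in this union use disjoint bits, so they are independent and identically distributed. Two of them coincide with probability at most $(2r+2)^{2d}2^{-r}$. A unique maximum lies outside the intersection of the windows with probability at most $1/(r+1)$. In all other cases $x$ and $x'$ have the same leader. A union bound along a lattice path gives
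\begin{align}
\Pr[x+a\notin\Gamma(x)]\le C\|a\|_1/r\,.\label{eq:boundary}
\end{align}

\paragraph{Cell means.}
For a cell $\Gamma$, the symmetric difference of $\Gamma$ and $\Gamma+a$ has $2|\{x\in\Gamma:x+a\notin\Gamma\}|$ elements. Comparing $\sum_\Gamma\zeta$ with $\sum_\Gamma A_s\zeta$ therefore gives
\[
\Bigl|\sum_\Gamma\zeta\Bigr|+1\le\sum_\Gamma Z\,,\qquad
Z(x):=|A_s\zeta(x)|+\frac{C}{s^d}\sum_{a\in\{0,\dots,s-1\}^d}\mathbf 1_{x+a\notin\Gamma(x)}+\mathbf 1_{x+e_1\notin\Gamma(x)}\,.
\]
The last indicator accounts for the term $1$, since it equals one somewhere in every cell. By \eqref{eq:boundary}, $\E Z(x)\le\delta_k+C/R$. This does not require the cells to be independent of $\zeta$.

\paragraph{Collision.}
Let $w$ be the mean density of $\Gamma$. For $x\in\Gamma$ we have $|w-V^k(x)|\le|\Gamma|^{-1}|\sum_\Gamma\zeta|+\eps rC^N$. If $|w|\le L$, the new population $f_i'$ has total $|\Gamma|M_i(w)+\cO(1+|\Gamma|/R)$. Since $M_i$ is Lipschitz,
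\begin{align}
\Bigl|\sum_\Gamma\bigl(f_i'-M_i(V^k)\bigr)\Bigr|\le C\sum_\Gamma\bigl(Z+R^{-1}+\eps rC^N\bigr)\,.\label{eq:cell}
\end{align}
If $|w|>L$, then $|w-V^k(x)|\ge1$ on $\Gamma$. In that case \eqref{eq:cell} holds because its left side is $\cO(|\Gamma|)$.

\paragraph{Recursion.}
A cube of side $s_{k+1}=Rr$ consists of whole cells, apart from sites within distance $2r$ of its boundary. These make up a fraction $\cO(1/R)$. Sum \eqref{eq:cell} over the whole cells and take expectations. The resulting bound is uniform in the position of the cube, so the flight preserves it. Summing over $i$ yields
\[
\delta_{k+1}\le C\bigl(\delta_k+R^{-1}+\eps R^{4N+2}C^N\bigr)\,.
\]
Thus $\delta_k\le C^N(R^{-1}+\eps R^{4N+2})$ for $k\le2N$, with a larger $C$. Finally, $\pair{\zeta}=\pair{A_{s_k}\zeta}+\cO(\eps s_k)$ and $\pair{V^k}=\int\psi\,U_h^k+\cO(\eps C^N)$. \qed

\section{Proof of Lemma~\ref{lem:program}---\alg{} as a Program}\label{app:program}

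\paragraph{Instructions.}
A site stores $\xi$, $b$ and the populations $\hat f,g,\hat g$. It also has two flags, a \emph{snapshot} register for one set of populations and one bit, and a \emph{carrier} in $\{-1,0,1\}^m$, initially zero. Its density is \eqref{eq:y} plus the carrier. The instructions are:
\begin{itemize}
\item every on-site map that preserves the density, including the identity;
\item a unit shift of the snapshots, or of the carriers;
\item a flight of length one for $\hat f$, $g$ or $\hat g$.
\end{itemize}
This is a finite list, and each member has a current of the required form. Line 8 of Algorithm~\ref{alg:replay}, applied at the sites where $\hat f=\hat g$, is an instruction of the first kind.

\paragraph{Local tests.}
Any Boolean function of the snapshots in a finite window can be evaluated at all sites at once. Write it as a disjunction, over accepted patterns, of conjunctions over positions. For each position, shift the snapshots, compare with the pattern, and shift back. One flag holds the current conjunction and the other holds the disjunction.

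\paragraph{Collisions.}
First copy the relevant populations and $b$ to the snapshot. A collision preserves each component of the total of each cell. Within each cell and component, match the units removed from registers $(x,i)$ to the units added, in lexicographic order. The number of units that $(x,i)$ sends to $(x+a,i')$ is at most $2\Lambda$, and is zero for $|a|>2r$. It is a computable, translation-invariant function of the snapshots within distance $\cO(r^2)$ of $x$.

Go through all components, all $i,i'$, all $|a|\le2r$ and all $1\le n\le2\Lambda$. Test whether this number is at least $n$. Where it is, move one unit from $(x,i)$ to the carrier, with reversed sign in the case of $\hat g$. Shift the carriers by $a$ and unload them into population $i'$. Each register moves monotonically to its new value, so it stays in range. Thus each collision is a finite word of instructions, computable from $N$ and $k$ and independent of $H$.

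\paragraph{Schedule.}
Fix a Turing machine that prints the collision words for $N=2,4,8,\dots$ in turn, and does not complete precision $N$ before step $N^{N(4N+2)}$. Let $j_0$ be the step at which it completes $N=2$, and let $N_j$ be the last precision completed within $j$ steps. Then \eqref{eq:slow} holds. In epoch $j$, our machine simulates $j+1$ steps of this printer to obtain the words it needs. There are at most $j$ slots, so all work other than flights takes $j^{\cO(1)}$ steps and $\cO(j)$ squares. The machine emits the identity when it has nothing else to emit.

For a flight of length $H$, which is a power of two, the machine counts in binary from $0$ to $H$ and emits one unit flight per increment. An increment that changes $n$ digits can be made to take exactly $2n$ steps. In total $2H-1$ digits change, so the flight takes $4H-2$ steps and $\cO(j)$ squares.

The flights in a slot have total length $c\Delta_j+2c\Delta_j+2c\Delta_j$. The slot therefore takes $20c\Delta_j+\cO(j^C)$ steps and advances $\hat f$ by $\Delta_j$. Summing over slots gives the time bound. Since $\Omega(2^j)$ steps precede epoch $j$, the space bound holds as well. \qed

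\section{Proof of Lemma~\ref{lem:clock}---Removing the Global Clock}\label{app:clock}

\paragraph{Machines.}
Let each site store a constant number of tape squares, chosen so that the first $k\ge1$ steps of the machine use at most $\ell:=1+\lfloor\frac12\log_2k\rfloor$ sites. A head starts at each $x$ with $b(x)=0$. Its tape extends in direction $e_1$ over the following sites with bit $1$. It makes its $k$-th step at time $3k$, and disappears if that step would leave its tape.

Let $S_k$ be the set of positions of surviving heads after $k$ steps, and let $D_k(x)$ be the lattice distance from $x$ to $S_k$. A block of $\ell$ sites reads $01\cdots1$ with probability $2^{-\ell}$, and it then contains a point of $S_k$. Examining disjoint blocks along the line through $x$ gives
\begin{align}
\E D_k(x)\le\ell\,2^\ell=\cO\bigl(\sqrt k\log(k+1)\bigr)\,.\label{eq:dist}
\end{align}
Every point of $S_{k+1}$ is within distance one of $S_k$, so $D_{k+1}\ge D_k-1$. Put $\theta_k(x):=3k+D_k(x)$ for $k\ge1$, and $\theta_0:=0$. Then $\theta_{k+1}\ge\theta_k+2$, and $\theta_k$ differs by at most one between neighbors. Hence, for neighbors $x,x'$,
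\begin{align}
\theta_{k-1}(x')<\theta_k(x)<\theta_{k+1}(x')\,.\label{eq:order}
\end{align}

\paragraph{Synchronization.}
Each site stores its current data, its previous data, its last instruction, and its count of executed instructions modulo $3$. It executes a new instruction when a head completes a step on it, or when a neighbor's count is one ahead of its own. It takes the instruction from that head or neighbor.

We claim that $x$ executes instruction $k$ exactly at time $\theta_k(x)$, with the same result as the program. We use induction on time. By \eqref{eq:order}, neighboring counts differ by at most one, so they can be compared modulo $3$. A site of $S_k$ has count $k-1$ just before time $3k$, and it receives instruction $k$ at that time. Any other site receives it one step after its earliest neighbor. This is time $\theta_k(x)$, because $D_k(x)=1+\min_{x'}D_k(x')$ outside $S_k$. Just before time $\theta_k(x)$, each neighbor has count $k-1$ or $k$, by \eqref{eq:order}. Its data after instruction $k-1$ are therefore available as its current or previous data. This proves the claim.

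\paragraph{Conservation.}
Let $J_0$ bound the currents of all instructions. Add a register $p$ with $p^0=y^0$, updated by \eqref{eq:cons}. An edge $\{x,x'\}$ carries the current of instruction $k$ at time $\max\{\theta_k(x),\theta_k(x')\}$. This is a local rule: it is the step in which an endpoint advances and the two counts end up equal, and the current is then determined by the stored instruction and previous data. If the endpoints disagree on the instruction, the edge carries nothing.

Each edge at $x$ is at most one instruction behind $x$. So $|p|\le P:=\max_D|y|+2dJ_0$ on the trajectories above. To define the rule on all configurations, allow $|p|\le P+2dJ_0$ and suppress the current on every edge with an endpoint where $|p|>P$. Then $p$ stays in range and \eqref{eq:cons} always holds. On our trajectories no current is suppressed.

Finally, if $n=k-D_k(x)\ge1$, then $\theta_n(x)\le\theta_k(x)-2D_k(x)\le3k$. So at time $3k$ the site $x$ has executed at least $k-D_k(x)$ instructions. Let $W^k$ be the sum, on each edge, of the currents of those among the first $k$ instructions that the edge has not yet carried. Then $p^{3k}=y^k+\dv W^k$ and $|W^k(x)|\le J_0(D_k(x)+1)$. The lemma follows from \eqref{eq:dist}. \qed

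\end{document}
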